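\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tP}{{\tilde P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[PnP-Flow without the Gr\"onwall Factor]{Plug-and-Play Flow Matching without the Gr\"onwall Factor:\\ An Entropy Viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
PnP-Flow restores images by alternating gradient steps with a flow matching denoiser. Jia et al.\ bounded the effect of an inexact vector field on a continuous surrogate of this method, with a factor that is exponential in the time horizon $T$ and in the Lipschitz constant of the field. We prove a Wasserstein error bound for the discrete algorithm in which this factor is linear in $T$ and contains no Lipschitz constant of either field. It holds for every data distribution of finite variance and every measurable learned field, and it involves an intrinsic dimension $d$ in place of the ambient one. A field error of size $\eps$ changes the law of the output by $O(T^{3/2}\eps)$, uniformly in the number of iterations. The main tool is an entropy estimate for the increments of the iteration, which also gives an explicit convergence rate. Examples show that the exponent $3/2$, the order $\sqrt d$, and our threshold $1/2$ for extrapolation are each optimal, and that an exponential factor is unavoidable if the two runs are required to share their noise.
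\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In image restoration, a clean image $x\in\R^n$ has to be estimated from an observation
\[
\omega=\mathcal A x+\nu ,
\]
where $\mathcal A$ describes the degradation and $\nu$ is noise. Plug-and-play (PnP) methods \cite{VBW} alternate a step on a data fidelity term $f$, such as $\frac12\|\mathcal Ax-\omega\|^2$, with a denoising step. In PnP-Flow \cite{MGHS}, the denoiser is built from the vector field of a flow matching (FM) model \cite{Lipman,Liu}. It is evaluated at times $l_k$ that increase towards $1$, and fresh noise is injected before each call.

A trained field $\tilde u$ only approximates the exact field $u$, so one needs to know how much the iteration amplifies their difference. Jia, Huang, Wang, Garcia-Cardona, Bertozzi and Wang \cite{Jia} studied this question through a stochastic differential equation (SDE) surrogate with time steps $1-l_k$ and horizon $T=\sum_k(1-l_k)$. Their main estimate \cite[Theorem 4.1.4]{Jia} concerns solutions $X,\tilde X$ driven by the same Brownian motion. If $u,\tilde u$ are bounded and $L_u$-Lipschitz, and $\nabla f$ is bounded and $L_f$-Lipschitz, then
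\begin{equation}\label{eq:jia}
\E\|X_t-\tilde X_t\|\le\Big(\epsilon_0+\int_{t_0}^t\E\|u_s(X_s)-\tilde u_s(X_s)\|\,ds\Big)
\exp\Big(\int_{t_0}^t\big(1+\beta(s)L_f+L_u\big)\,ds\Big).
\end{equation}
Here $\beta\in[0,1)$ is a rescaled gradient step and $\epsilon_0$ is the error at the starting time $t_0$.

This estimate leaves three gaps. First, it describes the surrogate and not the algorithm. Second, it is exponential in $L_u(t-t_0)$, and a late start only moves the error into $\epsilon_0$, which is not estimated. Third, if pixel values are bounded, the exact straight-line field is unbounded and its Lipschitz constant is at least $1/(1-t)$; see Section~\ref{sec:FM}.

We address all three by following the posterior distribution behind each denoising step. Its entropy relative to the data distribution controls how far the iterates move, whatever the data distribution is. A change of measure then turns this control into an error bound between the laws of the two outputs.

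\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Entropy Estimate}: For every data distribution of finite variance, the increments of PnP-Flow are on average of the order of the current noise level, with a constant governed by an intrinsic dimension $d\le n$; see Section~\ref{sec:entropy}.

\item \textbf{Polynomial Error Bound}: We bound the $1$-Wasserstein distance between the exact and the learned output, from the first iteration on and with extrapolation allowed. The exponential in \eqref{eq:jia} is replaced by a factor linear in $T$, and $L_u$ and $\epsilon_0$ disappear; see Theorem~\ref{thm:error}.

\item \textbf{Explicit Convergence Rate}: We prove almost sure and mean-square convergence with a rate, without assuming that the iterates, the fields or the noise are bounded; see Theorem~\ref{thm:rate}.

\item \textbf{Sharpness}: We give matching lower bounds in $T$ and in $d$, and we show that convergence can fail beyond our extrapolation threshold. We also show that under shared noise, the coupling used in \eqref{eq:jia}, errors can be amplified by $e^{cT}$; see Section~\ref{sec:sharp}.
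\end{itemize}

\subsection{Additional Related Works}
Martin et al.\ \cite[Proposition 4]{MGHS} show that bounded PnP-Flow iterates converge when $\sum_k(1-l_k)<\infty$. Li, Wang and Zhang \cite{LWZ} enforce boundedness by a projection and prove convergence for noise of bounded support. Hurault \cite{Hurault} proves stationarity for a variant with a positive terminal denoising level, and names the effect of denoiser errors as a direction for future work. Convergence to a maximum a posteriori estimate is known for related annealed schemes with log-concave priors \cite{Pesme,Lagier}, and an ADMM variant is analyzed under Lipschitz conditions in \cite{SM}. Denoiser mismatch at a fixed noise level is treated in \cite{Renaud,XLT}. To our knowledge, \eqref{eq:jia} is the only earlier bound of its kind for PnP-Flow.

Several of our tools are borrowed. Changes of measure on path space are standard for diffusion samplers \cite{Chen} and are used for PnP sampling in \cite{Renaud}. The idea that a late error needs only a short transport comes from Oko, Akiyama and Suzuki \cite{Oko}; see also \cite{ADR}. In those works the exact sampler reverses a known forward process, which bounds its increments. No such process is available for PnP-Flow, and Section~\ref{sec:entropy} supplies the substitute. That section is related to the proximal form of posterior means \cite{Gribonval}, and it combines Stein's identity with the Gibbs variational principle, as in the theory of exponential weights \cite{LB,DT}. Our dimension is a Gaussian version of the offset complexity of \cite{LRS}.

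\subsection{Organization}
Section~\ref{sec:prelim} recalls FM and PnP-Flow, and Section~\ref{sec:entropy} proves the entropy estimate. The error bound and the convergence rate are in Section~\ref{sec:theory}, and the lower bounds are in Section~\ref{sec:sharp}. The appendix bounds the intrinsic dimension for common data models.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|F\|_Q=(\E_Q\|F\|^2)^{1/2}$ for a probability measure $Q$. The letters $C,c$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. For integrable random vectors,
\[
W_1(x,\tilde x)=\sup\{\E\varphi(\tilde x)-\E\varphi(x):\ \varphi\text{ is $1$-Lipschitz}\},
\]
which is also the minimum of $\E\|x-\tilde x\|$ over all couplings. In particular, for any clean image $x^*$, the expected restoration errors $\E\|x-x^*\|$ and $\E\|\tilde x-x^*\|$ differ by at most $W_1(x,\tilde x)$.

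\subsection{Flow Matching and Posterior Means}\label{sec:FM}
Let $p$ be a probability measure on $\R^n$ with support $S$. Let $X\sim p$ and $\xi\sim\mathcal N(0,I)$ be independent. Our only assumption on $p$ is
\[
s^2:=\E\|X-\E X\|^2<\infty .
\]
For $0\le t<1$, the conditional law of $X$ given $(1-t)\xi+tX=y$ is
\[
q_{t,y}(dx)\propto\exp\Big(-\frac{\|y-tx\|^2}{2(1-t)^2}\Big)p(dx).
\]
The exact denoiser and the exact straight-line FM field are
\begin{equation}\label{eq:field}
D_t(y)=\int x\,q_{t,y}(dx),\qquad u_t(y)=\frac{D_t(y)-y}{1-t}.
\end{equation}
If $S$ is bounded then so is $D_t$. In that case $u_t$ is unbounded and has no Lipschitz constant below $1/(1-t)$.

We define the \emph{intrinsic dimension} of $p$ by
\begin{equation}\label{eq:dim}
d=\sup_{z\in\R^n,\ \tau>0}\ \frac1{\tau^{2}}\,\E\sup_{x\in S}\big(2\tau\ip{\xi}{x-z}-\|x-z\|^2\big).
\end{equation}
The inner supremum is at most $\tau^2\|\xi\|^2$, so $d\le n$ for every $p$. By Proposition~\ref{prop:dim}, $d\le 4\log J+2(r+1)$ if $S$ lies in $J$ affine subspaces of dimension $r$, and $d\le C(1+r)$ if $S$ has doubling dimension $r$.

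\subsection{PnP-Flow with Extrapolation}
Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors and let $2\le N\le\infty$. For $0\le k<N$ the iteration is
\begin{equation}\label{eq:iter}
\begin{cases}
w_k=x_k+h_k(x_k-x_{k-1}),\\
z_k=G_k(w_k):=w_k-\gamma_k\nabla f(w_k),\\
y_k=(1-l_k)\xi_k+l_kz_k,\\
x_{k+1}=y_k+(1-l_k)u_{l_k}(y_k).
\end{cases}
\end{equation}
The choice $h_k=0$ is the method of \cite{MGHS}, and the extrapolation step is from \cite{Jia}. We take $\gamma_k\ge0$, $l_0=0$ and $h_0=h_1=0$, so the initial point plays no role. Replacing $u$ by a measurable field $\tilde u$ gives the \emph{learned} iterates $\tilde x_k,\tilde y_k,\tilde z_k$. The field error along the two runs is
\[
\eps_k^2=\E\|(\tilde u_{l_k}-u_{l_k})(y_k)\|^2,\qquad
\tilde\eps_k^{\,2}=\E\|(\tilde u_{l_k}-u_{l_k})(\tilde y_k)\|^2 .
\]
For $k\ge1$ we call $\sigma_k=(1-l_k)/l_k$ the noise level, since $y_k/l_k=z_k+\sigma_k\xi_k$.

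\section{An Entropy Estimate for PnP-Flow}\label{sec:entropy}

\subsection{Assumptions}
The following assumptions are in force in Sections~\ref{sec:entropy} and~\ref{sec:theory}.

\begin{assumption}\label{ass:schedule}
The sequence $l_k<1$ is nondecreasing, $0<l_1\le\frac12$, and $\sigma_{k-1}\le4\sigma_k$ for $2\le k<N$.
\end{assumption}

This holds for the linear schedule $l_k=k/N$ of \cite{MGHS}, and for the geometric schedule $l_k=1-\lambda^k$ of \cite{Jia} with $\frac12\le\lambda<1$.

\begin{assumption}\label{ass:h}
There is $\alpha\in[0,\frac12)$ with $0\le h_k\sigma_{k-1}\le\alpha\sigma_k$ for $2\le k<N$.
\end{assumption}

\begin{assumption}\label{ass:f}
There are $\Lambda\ge1$ and $M_f\ge0$ such that, for $1\le k<N$, the map $G_k$ is $\Lambda$-Lipschitz and $\gamma_k\|\nabla f\|\le M_f\sigma_k$ on the set
$\{a+h(a-b): a,b\in\overline{\operatorname{conv}}\,S,\ 0\le h\le\frac12\}$.
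\end{assumption}

In \cite{Jia} one has $\beta_k=\gamma_k/\sigma_k<1$, so $M_f$ may be taken to be the gradient bound assumed there. If $S$ is bounded, the least-squares fidelity is covered as well. One can always take $\Lambda=1+L_f\sup_k\gamma_k$, and $\Lambda=1$ works if $f$ is convex and $\gamma_k\le2/L_f$. Our bounds depend on the problem through
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{1+\sqrt d+M_f+s/\sigma_1}{1-2\alpha},\qquad
\Gamma_M=\Gamma+\frac{\Lambda M}{1-2\alpha}\quad(M\ge0).
\end{equation}

\subsection{Size of the Increments}
Let $P$ and $\tP$ be the laws of the sequences $(y_k)$ and $(\tilde y_k)$. On the space of sequences $(y_k)$ define
\[
m_k=D_{l_k}(y_k),\qquad \Delta_k=m_k-m_{k-1},\qquad e_k=(1-l_k)(\tilde u_{l_k}-u_{l_k})(y_k),
\]
with $\Delta_0=e_{-1}=0$. Note that $m_0=\E X$ is constant. The iterate $x_{k+1}$ is $m_k$ under $P$, and $\tilde x_{k+1}$ is $m_k+e_k$ under $\tP$. Given the same history $y_0,\dots,y_{k-1}$, the two runs use
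\[
z_k=G_k(m_{k-1}+h_k\Delta_{k-1}),\qquad
\tilde z_k=G_k\big(m_{k-1}+h_k\Delta_{k-1}+(1+h_k)e_{k-1}-h_ke_{k-2}\big).
\]
Since $h_k\le\frac12$, the difference $r_k=\tilde z_k-z_k$ satisfies
\begin{equation}\label{eq:r}
\|r_k\|\le\Lambda\big(\tfrac32\|e_{k-1}\|+h_k\|e_{k-2}\|\big).
\end{equation}
For $k\ge1$ put
\[
a_k=\frac{\|\Delta_k\|_P}{\sigma_k},\qquad R_k^2=\sum_{j=1}^k\frac{\|r_j\|_P^2}{\sigma_j^2},
\]
and define $\tilde a_k,\tilde R_k$ in the same way with $\tP$ in place of $P$. All four are $0$ for $k=0$.

\begin{proposition}\label{prop:entropy}
Suppose that every $\tilde\eps_k$ is finite. Then, for $1\le K<N$,
\[
\Big(\sum_{k=1}^Ka_k^2\Big)^{1/2}\le22\,\Gamma\sqrt K,\qquad
\Big(\sum_{k=1}^K\tilde a_k^2\Big)^{1/2}\le22\,\Gamma\sqrt K+\frac{2\tilde R_K}{1-2\alpha}.
\]
\end{proposition}

\begin{proof}
The first bound is the case $\tilde u=u$ of the second, so we work under $\tP$. There $y_k/l_k=\tilde z_k+\sigma_k\xi_k$, with $\xi_k$ standard Gaussian and independent of $y_0,\dots,y_{k-1}$. Let
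\[
q_k=q_{l_k,y_k},\qquad V_k=\int\|x-m_k\|^2\,q_k(dx),\qquad H_k=\KL(q_k\,|\,p).
\]
Then $q_0=p$, $V_0=s^2$ and $H_0=0$. Set
\[
b_k=\tilde z_k-m_{k-1}=h_k\Delta_{k-1}-\gamma_k\nabla f(m_{k-1}+h_k\Delta_{k-1})+r_k .
\]
Assumptions~\ref{ass:h} and~\ref{ass:f} give
\begin{equation}\label{eq:b}
\|b_k\|_{\tP}\le\sigma_k(\alpha\tilde a_{k-1}+M_f)+\|r_k\|_{\tP}.
\end{equation}

\emph{Step 1: comparing consecutive posteriors.}
By the Gibbs variational principle, $q_k$ minimizes
\[
q\mapsto\int\|x-m_{k-1}-b_k-\sigma_k\xi_k\|^2\,q(dx)+2\sigma_k^2\KL(q\,|\,p)
\]
over probability measures. Comparing with $q=q_{k-1}$ and expanding the squares yields
\begin{equation}\label{eq:gibbs}
V_k+\|\Delta_k\|^2+2\sigma_k^2H_k\le V_{k-1}+2\sigma_k^2H_{k-1}+2\ip{b_k+\sigma_k\xi_k}{\Delta_k}.
\end{equation}
The last term is at most $\frac12\|\Delta_k\|^2+2\|b_k+\sigma_k\xi_k\|^2$. By \eqref{eq:r}, \eqref{eq:b} and induction, $V_k$, $H_k$ and $\|\Delta_k\|^2$ are therefore integrable. The same bound shows that, given the past, $V_k$ and $\|\Delta_k\|^2$ grow at most quadratically in $\xi_k$.

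Given the past, $\xi_k\mapsto m_k$ is smooth with Jacobian $\operatorname{Cov}(q_k)/\sigma_k$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\sigma_k\,\E\ip{\xi_k}{\Delta_k}=\E V_k .
\end{equation}
Taking expectations in \eqref{eq:gibbs} and dividing by $\sigma_k^2$, we get
\begin{equation}\label{eq:onestep}
\tilde a_k^2+2\,\E(H_k-H_{k-1})\le\frac{\E V_k+\E V_{k-1}}{\sigma_k^2}+2\tilde a_k\frac{\|b_k\|_{\tP}}{\sigma_k}.
\end{equation}

\emph{Step 2: the posterior variance.}
For $\tau>0$,
\[
2\tau\ip{\xi_k}{\Delta_k}-V_k-\|\Delta_k\|^2=\int\big(2\tau\ip{\xi_k}{x-m_{k-1}}-\|x-m_{k-1}\|^2\big)\,q_k(dx).
\]
The measure $q_k$ is carried by $S$, and $m_{k-1}$ is independent of $\xi_k$. By \eqref{eq:dim}, the right side thus has expectation at most $d\tau^2$. Put $v_k=\E V_k/\sigma_k^2$ and $\tau=\theta\sigma_k$. With \eqref{eq:stein} we obtain $2\theta v_k\le d\theta^2+v_k+\tilde a_k^2$ for all $\theta>0$. Hence $v_k^2\le d(v_k+\tilde a_k^2)$, and so
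\begin{equation}\label{eq:v}
v_k\le d+\sqrt d\,\tilde a_k .
\end{equation}

\emph{Step 3: summation.}
Let $A^2=\sum_{k=1}^K\tilde a_k^2$ and sum \eqref{eq:onestep} over $1\le k\le K$. The entropy terms telescope to $2\,\E H_K\ge0$. By Assumption~\ref{ass:schedule} and \eqref{eq:v}, the variance terms add up to at most
\[
\frac{s^2}{\sigma_1^2}+17\sum_{k=1}^Kv_k\le\frac{s^2}{\sigma_1^2}+17dK+17\sqrt{dK}\,A .
\]
By \eqref{eq:b} and the Cauchy--Schwarz inequality, the remaining terms add up to at most $2\alpha A^2+2(M_f\sqrt K+\tilde R_K)A$. Therefore
\[
(1-2\alpha)A^2\le\frac{s^2}{\sigma_1^2}+17dK+\big(17\sqrt{dK}+2M_f\sqrt K+2\tilde R_K\big)A .
\]
Solving this inequality gives $(1-2\alpha)A\le22\sqrt{dK}+2M_f\sqrt K+s/\sigma_1+2\tilde R_K$, which implies the claim.
\end{proof}

The argument closes because \eqref{eq:v} is linear in $\tilde a_k$ while \eqref{eq:onestep} controls $\tilde a_k^2$. No pointwise bound on the Jacobian of the denoiser is used.

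\section{Error Bounds and Convergence Rates for PnP-Flow}\label{sec:theory}

\subsection{Error Estimation}
Let $T\ge1$ be any number such that
\begin{equation}\label{eq:T}
\sum_{k\le j<N}(1-l_j)\le T(1-l_k)\qquad(0\le k<N).
\end{equation}
We can take $T=1/(1-\lambda)$ for the geometric schedule and $T=(N+1)/2$ for the linear one. In both cases this is the horizon of \cite{Jia}. For a sequence $\eps=(\eps_k)$ define
\[
\kappa_k=\Big(1+\frac kT\Big)^2,\qquad
\mathcal E(\eps)=\Big(\sum_{0\le k<N}\kappa_k(1-l_k)^2\eps_k^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:error}
Let $p$ have finite variance, let $N<\infty$, and let Assumptions~\ref{ass:schedule}--\ref{ass:f} hold.
\begin{enumerate}
\item[(a)] For every measurable field $\tilde u$ with $\mathcal E(\tilde\eps)<\infty$,
\[
W_1(x_N,\tilde x_N)\le C\Lambda\Gamma\,T\,\mathcal E(\tilde\eps)\le C\sqrt5\,\Lambda\Gamma\,T^{3/2}\max_k\tilde\eps_k .
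\]
\item[(b)] If $\|\tilde u-u\|\le M$ everywhere, the error may instead be measured along the exact run:
\[
W_1(x_N,\tilde x_N)\le C\Lambda\Gamma_M\,T\,\mathcal E(\eps).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following form of summation by parts. If $\theta_k\ge0$ is nonincreasing, then
\begin{equation}\label{eq:abel}
\sum_{k\le K}c_k\le\sum_{k\le K}c_k'\ \text{ for all }K
\quad\Longrightarrow\quad
\sum_{k\le K}\theta_kc_k\le\sum_{k\le K}\theta_kc_k'\ \text{ for all }K.
\end{equation}

\emph{Step 1: the weights.} We claim that
\begin{equation}\label{eq:weights}
\sum_{k\ge1}\frac1{\kappa_k}\le T,\qquad
\sum_{k\ge0}\kappa_k(1-l_k)\le5T,\qquad
\sum_{k\ge j}\kappa_k\sigma_k\le5T\kappa_j\sigma_j\quad(j\ge1).
\end{equation}
The first bound follows by comparison with an integral. For the others let $c_k$ be $1-l_k$ or $\sigma_k$, and $U_k=\sum_{i\ge k}c_i$. In both cases $U_k\le Tc_k$, by \eqref{eq:T} and the monotonicity of $l_k$. Hence $U_{k+1}\le(1-1/T)U_k$ and $U_{j+i}\le Tc_j(1-1/T)^i$. So the tails of $(c_{j+i})_{i\ge0}$ are dominated by those of $(c_j(1-1/T)^i)_{i\ge0}$. Since $\kappa$ is increasing and $\kappa_{j+i}\le\kappa_j\kappa_i$,
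\[
\sum_{k\ge j}\kappa_kc_k\le\kappa_jc_j\sum_{i\ge0}(1+i/T)^2(1-1/T)^i\le5T\kappa_jc_j .
\]
This proves \eqref{eq:weights}, and with it the second inequality in (a).

Next, exchange the order of summation and use \eqref{eq:weights} and $\sigma_k\le\sigma_j$ for $k\ge j$. With \eqref{eq:r}, $\kappa_j\le4\kappa_{j-1}$ and $\kappa_j\le9\kappa_{j-2}$, this gives
\begin{equation}\label{eq:Rsum}
\sum_{k\ge1}\kappa_k\sigma_k^2R_k^2\le5T\sum_{j\ge1}\kappa_j\|r_j\|_P^2\le C\Lambda^2T\,\mathcal E(\eps)^2 .
\end{equation}
The same bound holds with $\tilde R_k$, $\tP$ and $\tilde\eps$.

\emph{Step 2: change of measure up to step $k$.}
Let $P_k,\tP_k$ be the two laws of $(y_0,\dots,y_k)$. The variable $y_0$ is standard Gaussian under both. For $j\ge1$, the two conditional laws of $y_j$ are Gaussian with covariance $(1-l_j)^2I$, and their means differ by $l_jr_j$. The chain rule gives
\[
\KL(P_k\,|\,\tP_k)=\tfrac12R_k^2,\qquad\KL(\tP_k\,|\,P_k)=\tfrac12\tilde R_k^2 .
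\]
Let $\rho,\tilde\rho$ be the densities of $P_k,\tP_k$. The squared Hellinger distance $\int(\sqrt\rho-\sqrt{\tilde\rho})^2$ is at most $2$ and at most either divergence \cite[Section 2.4]{Tsybakov}. Write $\tilde\rho-\rho=(\sqrt{\tilde\rho}-\sqrt\rho)(\sqrt{\tilde\rho}+\sqrt\rho)$ and apply the Cauchy--Schwarz inequality. For every function $F$ of $y_0,\dots,y_k$ that is square integrable under both laws, we obtain
\begin{equation}\label{eq:hell}
|\E_{\tP}F-\E_PF|\le\sqrt2\,\min(1,R_k,\tilde R_k)\big(\|F\|_P+\|F\|_{\tP}\big).
\end{equation}

\emph{Step 3: proof of (a).}
Let $\varphi$ be $1$-Lipschitz. Apply \eqref{eq:hell} to each increment $F=\varphi(m_k)-\varphi(m_{k-1})$, which satisfies $|F|\le\|\Delta_k\|$. Put $\theta_k=\kappa_k^{-1}\max(1,\tilde R_k)^{-2}$. Since $m_0$ is constant,
\begin{align*}
|\E_{\tP}\varphi(m_{N-1})-\E_P\varphi(m_{N-1})|
&\le\sqrt2\sum_{k=1}^{N-1}\min(1,\tilde R_k)\,\sigma_k(a_k+\tilde a_k)\\
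&\le\sqrt2\Big(\sum_{k=1}^{N-1}\theta_k(a_k+\tilde a_k)^2\Big)^{1/2}\Big(\sum_{k=1}^{N-1}\kappa_k\sigma_k^2\tilde R_k^2\Big)^{1/2}.
\end{align*}
Proposition~\ref{prop:entropy} and $(1-2\alpha)^{-1}\le\Gamma$ give $\sum_{k\le K}(a_k+\tilde a_k)^2\le C\Gamma^2(K+\tilde R_K^2)$. The weights $\theta_k$ are nonincreasing, so by \eqref{eq:abel} and \eqref{eq:weights},
\[
\sum_{k\ge1}\theta_k(a_k+\tilde a_k)^2\le C\Gamma^2\sum_{k\ge1}\theta_k\big(1+\tilde R_k^2-\tilde R_{k-1}^2\big)\le2C\Gamma^2\sum_{k\ge1}\frac1{\kappa_k}\le2C\Gamma^2T .
\]
Together with \eqref{eq:Rsum}, this bounds the difference of expectations by $C\Lambda\Gamma T\mathcal E(\tilde\eps)$. Finally, $x_N=m_{N-1}$ under $P$, $\tilde x_N=m_{N-1}+e_{N-1}$ under $\tP$, and $\|e_{N-1}\|_{\tP}\le\mathcal E(\tilde\eps)$. This proves (a).

\emph{Step 4: proof of (b).}
Assumption~\ref{ass:schedule} gives $1-l_k\le\sigma_k$ and $1-l_{k-1}\le4\sigma_k$ for $k\ge1$. With \eqref{eq:r} and Assumption~\ref{ass:h},
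\begin{equation}\label{eq:crude}
\|e_k\|+\|e_{k-1}\|\le5M\sigma_k,\qquad\|r_k\|\le8\Lambda M\sigma_k .
\end{equation}
So $\tilde R_K\le8\Lambda M\sqrt K$, and by Proposition~\ref{prop:entropy} the numbers $c_k=a_k+\tilde a_k+10M$ satisfy $\sum_{k\le K}c_k^2\le C\Gamma_M^2K$. By \eqref{eq:abel}, $\sum_{k\ge1}c_k^2/\kappa_k\le C\Gamma_M^2T$.

Now apply \eqref{eq:hell} to the increments of $\varphi(m_k+e_k)$. The initial term depends only on $y_0$ and has the same expectation under both laws. By the Cauchy--Schwarz inequality and \eqref{eq:Rsum},
\[
|\E\varphi(\tilde x_N)-\E_P\varphi(m_{N-1}+e_{N-1})|\le\sqrt2\sum_{k=1}^{N-1}R_k\sigma_kc_k\le C\Lambda\Gamma_MT\,\mathcal E(\eps).
\]
Since $\|e_{N-1}\|_P\le\mathcal E(\eps)$, part (b) follows.
\end{proof}

To compare with \eqref{eq:jia}, note that $\mathcal E(\eps)\le\sum_k(1+k/T)(1-l_k)\eps_k$, and that $k/T\le\log\frac1{1-l_k}$ for the geometric schedule. Up to this logarithmic weight and the use of root-mean-square errors, the sum is the discrete form of the first integral in \eqref{eq:jia}. Its exponential prefactor has become $C\Lambda\Gamma_MT$.

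The weights $1-l_k$ come from Proposition~\ref{prop:entropy}. Step 2 and Pinsker's inequality alone bound the total variation distance by $C\Lambda(\sum_k\eps_k^2)^{1/2}$, which becomes trivial as $N\to\infty$ if the error is constant. For the geometric schedule, $\mathcal E(\tilde\eps)$ stays bounded even if $\tilde\eps_k$ grows like $(1-l_k)^{-a}$ with $a<1$.

\begin{remark}[Bounded fields]\label{rem:bounded}
The exponential also disappears under the boundedness hypothesis of \cite{Jia}, whether or not $u$ has the form \eqref{eq:field}. Let $h_k=0$, let $u,\tilde u$ be any measurable fields bounded by $M$, and let $\gamma_k\|\nabla f\|\le M_f\sigma_k$ on $\R^n$. Put $B=\sqrt n+M+M_f$. In both runs, $x_{k+1}-l_kx_k$ has $L^2$ norm at most $(1-l_k)B$. By induction, for $k\ge1$ the iterates have $L^2$ norm at most $B$ and their increments at most $2B\sigma_k$. With $m_k=y_k+(1-l_k)u_{l_k}(y_k)$, this gives $a_k\le2B$ and $\tilde a_k\le2B+10M$. Using these bounds in Step 4 in place of Proposition~\ref{prop:entropy}, we get $W_1(x_N,\tilde x_N)\le C\Lambda BT\mathcal E(\eps)$.
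\end{remark}

\subsection{Convergence Rates}
The convergence estimates \cite[Theorems 4.2.1 and 5.3.3]{Jia} are integral inequalities for the surrogate whose right sides contain the quantity being bounded. Proposition~\ref{prop:entropy} gives an explicit rate for the iterates themselves.

\begin{theorem}\label{thm:rate}
Let $N=\infty$ and $\sum_k(1-l_k)<\infty$. Suppose that Assumptions~\ref{ass:schedule}--\ref{ass:f} hold and that $\tilde\eps_k\le M$ for all $k$. Then $\tilde x_k$ converges almost surely and in $L^2$ to a limit $\tilde x_\infty$. With $U_k=\sum_{j\ge k}\sigma_j$,
\[
\E\|\tilde x_k-\tilde x_\infty\|^2\le C\Gamma_M^2\,U_k(U_k+k\sigma_k)\qquad(k\ge1).
\]
For the geometric schedule the right side is at most $C\Gamma_M^2\,T(T+k)\lambda^{2k}/(1-\lambda^k)^2$.
\end{theorem}

\begin{proof}
The bounds \eqref{eq:crude} now hold in $L^2(\tP)$. Hence $c_j=\sigma_j^{-1}(\E\|\tilde x_{j+1}-\tilde x_j\|^2)^{1/2}\le\tilde a_j+5M$, and Proposition~\ref{prop:entropy} gives $\sum_{j\le K}c_j^2\le C\Gamma_M^2K$. By the Cauchy--Schwarz inequality and \eqref{eq:abel},
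\[
\Big(\sum_{j\ge k}\sigma_jc_j\Big)^2\le U_k\sum_{j\ge1}\min(\sigma_j,\sigma_k)\,c_j^2\le C\Gamma_M^2\,U_k(U_k+k\sigma_k).
\]
So the increments are absolutely summable in $L^2$, hence also almost surely, and the rate follows. For the geometric schedule, $U_k\le T\sigma_k$.
\end{proof}

The case $M=0$ covers the exact run. Truncating a schedule preserves \eqref{eq:T}, and the constants in Theorem~\ref{thm:error} do not depend on $N$. Under \eqref{eq:T} and the hypotheses of Theorem~\ref{thm:rate}, the bounds of Theorem~\ref{thm:error} therefore pass to $W_1(x_\infty,\tilde x_\infty)$.

\section{Sharpness of the Analysis}\label{sec:sharp}
All examples use the exact field \eqref{eq:field} and a geometric schedule. Except in Section~\ref{sec:threshold}, we take $h_k=0$ and $\alpha=0$.

\subsection{Dependence on the Horizon}
The following example attains the bound $\Lambda\Gamma T^{3/2}\max_k\tilde\eps_k$ up to an absolute constant.

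\begin{proposition}\label{prop:T}
Let $T\ge2$ be an integer, $\lambda=1-1/T$, $3T\le N<\infty$, $1\le M_f\le\sqrt T$ and $0<\epsilon\le T^{-1/2}$. There is a one-dimensional problem satisfying Assumptions~\ref{ass:schedule}--\ref{ass:f} with $\Lambda\le2$ and $\Gamma\le5M_f$, and a field with $|\tilde u-u|\le\epsilon$, such that
\[
W_1(x_N,\tilde x_N)\ge c\,M_f\,T^{3/2}\epsilon .
\]
\end{proposition}

\begin{proof}
Take $p=\mathcal N(0,T)$, $\psi(x)=2\Phi(x/\sqrt T)-1$ and $f'=-M_f\psi$. Let $\gamma_k=0$ for $k<2T$ and $\gamma_k=1-l_k$ for $k\ge2T$. Then $\Lambda\le2$. Since $d\le1$ and $s/\sigma_1=\sqrt T/(T-1)\le\sqrt2$, also $\Gamma\le5M_f$. Let $\tilde u_t=u_t+\epsilon$ for $l_T\le t<l_{2T}$, and $\tilde u_t=u_t$ otherwise.

The exact run is $x_1=0$ and
\begin{equation}\label{eq:1d}
x_{k+1}=\rho_k\big(x_k+\gamma_kM_f\psi(x_k)+\sigma_k\xi_k\big),\qquad\rho_k=\frac{T}{T+\sigma_k^2}.
\end{equation}
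By symmetry $\E x_N=0$, so it suffices to bound $\E\tilde x_N$ from below. For $k\ge T$ we have $\sigma_k\le\lambda^{k-T}$, so $\sum_{k\ge T}\sigma_k^2\le T$ and $\prod_{k\ge T}\rho_k\ge1/e$. Also $1-l_k\ge1/64$ for $k\le3T$, and $\rho_k^2(T+\sigma_k^2)\le T$. Hence $\tilde x_{2T}$ is Gaussian with mean at least $T\epsilon/(64e)$ and variance at most $T$.

For $k\ge2T$ the learned run obeys \eqref{eq:1d}. Let $x_k^\circ$ start from $x^\circ_{2T}=\tilde x_{2T}$ and obey \eqref{eq:1d} with the $\psi$ term deleted. It is Gaussian with mean $\mu_k\ge T\epsilon/(64e^2)$ and variance $\nu_k^2\le T$. We claim that
\[
\E g(\tilde x_k)\ge\E g(x_k^\circ)\quad\text{for all bounded, odd, nondecreasing }g\text{ and all }k\ge2T.
\]
Put $g^\circ(x)=\E g(\rho_k(x+\sigma_k\xi_k))$ and $g^+(x)=g^\circ(x+\gamma_kM_f\psi(x))$. Both are bounded, odd and nondecreasing. The function $g^+-g^\circ$ is odd and nonnegative on $[0,\infty)$, so its integral against a Gaussian with nonnegative mean is nonnegative. The claim follows by induction, because
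\[
\E g(\tilde x_{k+1})=\E g^+(\tilde x_k)\ge\E g^+(x_k^\circ)\ge\E g^\circ(x_k^\circ)=\E g(x_{k+1}^\circ).
\]
Taking $g=\psi$ and using $\epsilon\sqrt T\le1$, we get
\[
\E\psi(\tilde x_k)\ge2\Phi\big(\mu_k/\sqrt{T+\nu_k^2}\big)-1\ge c\,\epsilon\sqrt T .
\]
Expectations in \eqref{eq:1d} now give $\E\tilde x_N\ge e^{-1}\sum_{k=2T}^{3T-1}\gamma_kM_f\,\E\psi(\tilde x_k)\ge cM_fT^{3/2}\epsilon$.
\end{proof}

\subsection{Dependence on the Intrinsic Dimension}
The term $\sqrt d$ is needed even without a data term. The example uses the freezing transition of the random energy model \cite{Derrida}; we prove what we need directly.

\begin{proposition}\label{prop:d}
Theorem~\ref{thm:error} becomes false if $\sqrt d$ in \eqref{eq:Gamma} is replaced by any nondecreasing function that is $o(\sqrt d)$. This is so already for $f=0$ and $\lambda=\frac12$.
\end{proposition}

\begin{proof}
Fix $K\ge2$ and let $N=K+1$, $T=2$. Here $\sigma_1=1$ and $\sigma_k\ge2\sigma_K$ for $1\le k<K$. For a large integer $J$ define $\tau$ by $1-\Phi(\tau)=1/J$. As $J\to\infty$, we have $\tau\sim\sqrt{2\log J}$ and $J\Phi'(\tau)\sim\tau$.

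Give $\R^{1+2J}$ an orthonormal basis $\mathbf e_0$, $\mathbf e_{\varsigma,i}$, where $\varsigma=\pm1$ and $1\le i\le J$, and denote coordinates by superscripts. Let $p$ be uniform on the points
\[
\varsigma\sigma_K\mathbf e_0+\varrho\,\mathbf e_{\varsigma,i},\qquad\varrho=\tfrac65\sigma_K\tau .
\]
Then $s/\sigma_1\le C2^{-K}\sqrt{\log J}$, and $d\le C\log J$ by Proposition~\ref{prop:dim}. The points have equal norms, so for $1\le k\le K$ the posterior weights of the exact run are
\begin{equation}\label{eq:rem}
\pi_k^{\varsigma,i}\propto\exp\big(\varsigma\theta_k+\beta_k\xi_k^{\varsigma,i}+\beta_k^2\pi_{k-1}^{\varsigma,i}\big).
\end{equation}
Here $\beta_k=\varrho/\sigma_k$, and $\theta_k=\sigma_K(x_k^0+\sigma_k\xi_k^0)/\sigma_k^2$ satisfies $|\theta_k|\le1+|\xi_k^0|$.

We first show by induction that $\tau^2\max\pi_k\to0$ in probability for each $k<K$. The weights $\pi_0$ are uniform. For $1\le k<K$, the last term in \eqref{eq:rem} is negligible by the induction hypothesis, and $\beta_k\le\frac35\tau$. Thus $e^{\beta_k^2}/J\to0$, and Chebyshev's inequality gives $\sum_{\varsigma,i}\exp(\beta_k\xi_k^{\varsigma,i})\ge Je^{\beta_k^2/2}$ with probability tending to $1$. Also $\max\xi_k^{\varsigma,i}\le\tau+1$ with probability tending to $1$. Up to a factor that is bounded in probability,
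\[
\max\pi_k\le\exp\big(-\tfrac12(\tau-\beta_k)^2+o(\tau^2)\big)\le J^{-4/25+o(1)},
\]
which completes the induction.

At step $K$ we have $\beta_K=\frac65\tau$. With probability at least $(1-1/e)^2>0.39$, each sign $\varsigma$ has an index with $\xi_K^{\varsigma,i}>\tau$. The probability that some $\xi_K^{\varsigma,i}$ exceeds $\tau+4/\tau$ is at most $2e^{-4}+o(1)$. Since $\Phi'(\tau+t)\le\Phi'(\tau)e^{-\tau t}$,
\[
\E\sum_{\varsigma,i}e^{\beta_K(\xi_K^{\varsigma,i}-\tau)}\mathbf 1\{\xi_K^{\varsigma,i}\le\tau+4/\tau\}\le2J\Phi'(\tau)\int_{-\infty}^{4/\tau}e^{\tau t/5}\,dt\le C .
\]
Moreover $|\theta_K|\le3$ with probability at least $0.95$, and $\beta_K^2\max\pi_{K-1}\le1$ with probability tending to $1$. Combining these facts with Markov's inequality, for large $J$ there is probability at least $0.1$ that
\[
\max_i\pi_K^{+,i}\ge c\qquad\text{and}\qquad\Pi:=\sum_i\pi_K^{-,i}\ge c .
\]

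Let $\tilde u=u+\epsilon\,\mathbf e_0$ at time $l_{K-1}$ and $\tilde u=u$ at all other times, with $0<\epsilon\le1$. Put $\delta=(1-l_{K-1})\epsilon$ and $\eta=\delta/\sigma_K\le2$. If both runs use the same noise, the perturbation replaces $\theta_K$ by $\theta_K+\eta$. This multiplies each $\pi_K^{+,i}$ by
\[
(1-\Pi+\Pi e^{-2\eta})^{-1}\ge1+\Pi(1-e^{-2\eta}).
\]
The $1$-Lipschitz test function $\varphi(x)=\max_ix^{+,i}$ therefore gives
\[
W_1(x_N,\tilde x_N)\ge c\varrho\eta\ge c\,\delta\sqrt{\log J}.
\]
On the other hand, $\mathcal E(\eps)=\mathcal E(\tilde\eps)\le K\delta$. The modified theorem would imply
\[
c\sqrt{\log J}\le CK\big(2^{-K}+o(1)\big)\sqrt{\log J}\qquad(J\to\infty),
\]
which is false if $K$ was chosen large enough.
\end{proof}

\subsection{Shared Noise}
Theorem~\ref{thm:error} compares laws, whereas \eqref{eq:jia} compares runs with the same noise. This change is necessary: under shared noise, no bound that is linear in the field error can have a subexponential constant.

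\begin{proposition}\label{prop:shared}
Let $f=0$ and $\bar\sigma>0$. There are $c_*>0$ and a smooth density $p$ on $\R^2$, within a factor $3$ of the standard Gaussian density, with the following property. For all large $T$ and $\lambda=1-1/T$, there are $N$ with $\sigma_{N-1}\le\bar\sigma$ and, for each $\epsilon>0$, a field with $\|\tilde u-u\|\le\epsilon$, such that the runs with the same noise satisfy
\[
\lim_{\epsilon\to0}\epsilon^{-1}\E\|\tilde x_N-x_N\|\ge e^{c_*T}.
\]
For the same runs, $W_1(x_N,\tilde x_N)\le CT^{3/2}\epsilon$.
\end{proposition}

\begin{proof}
Let $\mathbf k_1=(1,0)$, $\mathbf k_2=(1,1)/\sqrt2$ and
\[
p(x)\propto e^{-\|x\|^2/2}\Big(1+\tfrac14\sum_{i=1}^2\cos(\Omega\ip{\mathbf k_i}{x})\Big),
\]
with $\Omega$ chosen below. Here $\Gamma\le C$, so the last assertion is Theorem~\ref{thm:error}(a).

For a noise level $\sigma\le1$ put $\rho=1/(1+\sigma^2)$, $B=\rho\sigma^2\Omega^2$ and $\eta=e^{-B/2}$. A Gaussian integral gives
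\[
\E[X\mid X+\sigma\xi=w]=\rho w+\rho\sigma^2(\nabla\log Z)(\rho w),\qquad
Z(x)=1+\frac\eta4\sum_{i=1}^2\cos(\Omega\ip{\mathbf k_i}{x}).
\]
The Jacobian of this map is $\rho(I+Q(w))$, where
\[
Q(w)=-\frac{B\eta}4\sum_{i=1}^2\cos(\phi_i)\,\mathbf k_i\mathbf k_i^\top+O(B\eta^2),\qquad\phi_i=\Omega\rho\ip{\mathbf k_i}{w}.
\]
Take $w=z+\sigma\xi$ and an orthonormal pair $v,v^\perp$. Suppose that $\sigma^2B\le1$. The following estimates, as $B\to\infty$, are uniform in $z$, $v$ and $\sigma$.

Each $\phi_i$ is Gaussian with variance $\rho B$, so $|\E\cos\phi_i|\le e^{-\rho B/2}\le2\eta$. Hence $\E\ip v{Qv}=O(B\eta^2)$. The variances of $2\phi_i$ and $\phi_1\pm\phi_2$ tend to infinity, so $\E\cos\phi_i\cos\phi_j=\frac12\delta_{ij}+o(1)$. The angle between $\mathbf k_1$ and $\mathbf k_2$ is $\pi/4$, so $\sum_i\ip{\mathbf k_i}v^2\ip{\mathbf k_i}{v^\perp}^2=\frac14$. Therefore
\[
\E\ip{v^\perp}{Qv}^2=\big(\tfrac1{128}+o(1)\big)B^2\eta^2 .
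\]
For large $B$ the operator norm of $Q$ is at most $\frac12$, and then $\|v+Qv\|\ge1+\ip v{Qv}+\frac13\ip{v^\perp}{Qv}^2$. The term of order $B^2\eta^2$ dominates. So there are absolute constants $B_0\ge1$ and $c_0>0$ such that
\begin{equation}\label{eq:expand}
\E\|v+Q(z+\sigma\xi)v\|\ge1+2c_0\qquad\text{if }B_0\le B\le8B_0\text{ and }\sigma^2B\le1 .
\end{equation}

Choose $\sigma_*\le\bar\sigma/2$ so small that $32B_0\sigma_*^2\le1$ and $(1+2c_0)/(1+4\sigma_*^2)\ge1+c_0$. Set $\Omega^2=2B_0/\sigma_*^2$. Then \eqref{eq:expand} applies to all $\sigma\in[\sigma_*,2\sigma_*]$. Let $K+1,\dots,N-1$ be the indices $k$ with $\sigma_k$ in this interval. For large $T$ there are at least $T/4$ of them, and $1-l_K\ge\sigma_*$.

Let $\tilde u=u+\epsilon v$ at time $l_K$ and $\tilde u=u$ at all other times. Let $\mathsf J_k$ be the Jacobian above for $\sigma=\sigma_k$, evaluated at $x_k+\sigma_k\xi_k$. These Jacobians are bounded, so dominated convergence and successive conditioning give
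\[
\lim_{\epsilon\to0}\epsilon^{-1}\E\|\tilde x_N-x_N\|=(1-l_K)\,\E\|\mathsf J_{N-1}\cdots\mathsf J_{K+1}v\|\ge\sigma_*(1+c_0)^{T/4}.\qedhere
\]
\end{proof}

\subsection{The Extrapolation Threshold}\label{sec:threshold}
Inertial parameters below $\frac12$ are a familiar sufficient condition in nonconvex proximal methods \cite{PS}. For bounded Lipschitz fields and bounded iterates, \cite[Section 5.3]{Jia} allows any $\sup_kh_k<1$. For general data distributions, the value $\frac12$ cannot be raised.

\begin{proposition}\label{prop:h}
For every $\alpha>\frac12$ there are a finitely supported $p$ on $\R^2$, a geometric schedule and coefficients with $0\le h_k\sigma_{k-1}\le\alpha\sigma_k$ such that the exact run with $f=0$ fails to converge with positive probability.
\end{proposition}

\begin{proof}
Choose $h,\lambda\in(\frac12,1)$ with $h<\alpha\lambda$. Since $\sigma_{k-1}/\sigma_k\to1/\lambda$, we may take $h_k=h$ for all large $k$ and $h_k=0$ before. Identify $\R^2$ with $\mathbb C$, and let $p$ be uniform on the powers of $\zeta=e^{2\pi i/J}$. The point $1+h(1-\zeta^{-1})$ has argument $(h+o(1))2\pi/J$ as $J\to\infty$. Fix $J$ so large that $\zeta$ is its unique nearest point in $S$.

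As the noise level tends to $0$, the posterior mean tends to the nearest point of $S$, uniformly on compact subsets of the open Voronoi cells. So for a sufficiently small $\eta<|1-\zeta|/2$ and all large $k$,
\[
|x_{k-1}-\zeta^{k-1}|\le\eta,\quad|x_k-\zeta^k|\le\eta,\quad\sigma_k|\xi_k|\le\eta
\quad\Longrightarrow\quad|x_{k+1}-\zeta^{k+1}|\le\eta .
\]
Each $y_k$ has a positive conditional density. Hence, for a large $K$, the first two conditions hold at $k=K$ with positive probability. The event that $\sigma_k|\xi_k|\le\eta$ for all $k\ge K$ is independent of them and also has positive probability. On the intersection, the iterates circle the polygon forever.
\end{proof}

\section{Conclusion}
The law of the PnP-Flow output is stable under errors in the vector field for every data distribution of finite variance. The amplification is polynomial in the horizon, with optimal exponent $3/2$ for a uniform error, and it does not involve the Lipschitz constant of the network. The exponential growth in \eqref{eq:jia} can occur under shared noise, but it does not carry over to the expected restoration error.

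Our analysis has limitations. As in \cite{Jia}, the field error is measured along the iteration and not under the training distribution. Outside Remark~\ref{rem:bounded}, the exact field is the one given by the independent coupling of noise and data. The ambient dimension does not appear in \eqref{eq:Gamma}, but $s$ and $M_f$ may grow with it. Three questions remain open: 1) whether $\sqrt d$ and $T^{3/2}$ are attained simultaneously with a convex $f$, since Proposition~\ref{prop:T} uses a nonconvex one; 2) what happens at $\alpha=\frac12$; and 3) whether the entropy estimate extends to denoisers averaged over several noise draws.

\appendix
\section{Bounds on the Intrinsic Dimension}

\subsection{Unions of Subspaces and Doubling Sets}
We say that $S$ has doubling dimension at most $r$ if its intersection with any ball can be covered by $2^r$ balls of half the radius.

\begin{proposition}\label{prop:dim}
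\textup{(i)} If $S$ lies in a union of $J$ affine subspaces of dimension at most $r$, then $d\le4\log J+2(r+1)$. \textup{(ii)} If $S$ has doubling dimension at most $r$, then $d\le C(1+r)$.
\end{proposition}

\begin{proof}
Fix $z$ and $\tau$ in \eqref{eq:dim}.

(i) The set $S-z$ lies in $J$ linear subspaces of dimension at most $r+1$, with orthogonal projections $\Pi_j$. The inner supremum in \eqref{eq:dim} is at most $\tau^2\max_j\|\Pi_j\xi\|^2$. By Jensen's inequality,
\[
\E\max_j\|\Pi_j\xi\|^2\le4\log\sum_j\E e^{\|\Pi_j\xi\|^2/4}\le4\log\big(J\,2^{(r+1)/2}\big)\le4\log J+2(r+1).
\]

(ii) Let $Z_\varrho=\sup\{\ip\xi{x-z}:x\in S\cup\{z\},\ \|x-z\|\le\varrho\}$. Dudley's inequality and Gaussian concentration \cite[Chapters 5 and 8]{Vershynin} give $(\E Z_\varrho^3)^{1/3}\le C\varrho\sqrt{1+r}$. With $\varrho_j=2^j\tau\sqrt{1+r}$, the inner supremum in \eqref{eq:dim} is at most
\[
2\tau Z_{\varrho_0}+\sum_{j\ge1}\big(2\tau Z_{\varrho_j}-\varrho_{j-1}^2\big)_+ .
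\]
Since $(a-b)_+\le a^3/b^2$ for $a\ge0$ and $b>0$, its expectation is at most $C\tau^2(1+r)\sum_{j\ge0}2^{-j}$.
\end{proof}

Part (i) covers finite data sets, sparse vectors and mixtures of low-rank Gaussians. Part (ii) covers compact submanifolds, with a constant that depends on their geometry.

\end{document}
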